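# APPELL EXPANSIONS FOR A LONG-RANGE DEPENDENT LINEAR PROCESS AND A CHARACTERIZATION OF THE NORMAL LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Appell polynomials are the usual substitute for Hermite polynomials when a linear process is not Gaussian. We ask whether a kernel can be expanded in them. For a long-range dependent linear process with regularly varying coefficients and i.i.d. innovations having all moments, we prove that a bounded kernel with compact support has a mean square convergent Appell expansion if and only if the innovations are normal. Otherwise the $L^1$ norms of the terms are not bounded by any geometric sequence. The same holds for indicators of intervals and for the absolute value. When the non-normal innovations are bounded on one side and have an exponential moment, the order of divergence is determined by the memory parameter. We also show that, among laws with infinite support and an exponential moment, only the normal law has Appell polynomials which form a Schauder basis of $L^2$. Pointwise convergence is different: we give a non-Gaussian long-range dependent process for which the expansion of every compactly supported Lipschitz kernel converges everywhere.

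*Key words and phrases:* Appell polynomials, kernel density estimator, long-range dependence, linear process, Schauder basis, characterization of the normal law.

## 1. Introduction

The asymptotic theory of long-range dependent Gaussian observations rests on the fact that every square integrable function has a convergent Hermite expansion. See Dobrushin and Major (1979) and Taqqu (1979) for partial sums, and Ho (1996) for kernel density estimators.

For non-Gaussian linear processes, the Appell polynomials of the marginal law have many of the algebraic properties of the Hermite polynomials. Limit theorems based on them were developed by Surgailis (1982), Giraitis (1985), Giraitis and Surgailis (1986), and Avram and Taqqu (1987), for polynomials and for classes of entire functions. Statistical applications need other functions, such as kernels and indicators.

Hidalgo (1997) applied Appell expansions to kernel estimators. Honda (2000) doubted that Hidalgo's assumptions justified this step, and proved asymptotic normality by the martingale decomposition of Ho and Hsing (1996). Wu and Mielniczuk (2002) also used martingales. In Ho and Hsing (1997) and Surgailis (2000), the first nonzero Appell coefficient governs the limit, but convergence of the series is not needed. These works leave open whether some assumption on the innovations, short of normality, would make the expansion of a kernel valid.

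The known facts do not decide the question. Appell polynomials are orthogonal only for the normal law (Shohat (1936)), but a basis need not be orthogonal. They are often complete and minimal, and have an explicit biorthogonal system. See Chapter 3 of Beran *et al.* (2013) and Kondratiev *et al.* (1998). The theory of Appell series in the complex plane (Boas and Buck (1958), Kaz'min (1969)) restricts their sums to entire functions when, for example, the moment generating function is entire and has a zero. This does not cover exponential, Laplace, Poisson or lognormal innovations. In fact we shall see that a non-Gaussian Appell series can converge at every real point to a function which is not differentiable.

We show that no such assumption exists for mean square convergence under long-range dependence. We consider

$$X_i=\sum_{j=0}^{\infty}a_j\epsilon_{i-j},\qquad a_0=1,\quad a_j=j^{-\beta}L(j)\ \ (j\ge1),\quad \beta=\frac{1+\theta}{2},\quad 0<\theta<1, \tag{1.1}$$

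where $L$ is positive and slowly varying. The $\epsilon_i$ are i.i.d. and

$$E\epsilon_0=0,\qquad E\epsilon_0^2=1,\qquad E|\epsilon_0|^k<\infty\quad\text{for all }k. \tag{1.2}$$

All moments are needed even to define the Appell polynomials. We impose no smoothness on the law of $\epsilon_0$. By Cramér's theorem, $X=X_0$ is normal only if $\epsilon_0$ is.

Let $M(z)=\sum_k EX^kz^k/k!$, regarded as a formal power series when it does not converge. The Appell polynomials $A_n$ of $X$ are defined by

$$\sum_{n=0}^{\infty}\frac{A_n(x)}{n!}z^n=\frac{e^{zx}}{M(z)}. \tag{1.3}$$

Thus $A_n$ is monic of degree $n$, and $A_n'=nA_{n-1}$ and $EA_n(X)=0$ for $n\ge1$. By Lemma 3.1 below, $X$ has a density $f$ in the Schwartz class. For a function $G$ of polynomial growth, put $G_\infty(w)=EG(X+w)$. The Appell expansion of $G$ is

$$\sum_{n=0}^{\infty}\frac{c_n}{n!}A_n,\qquad c_n=G_\infty^{(n)}(0)=(-1)^n\int G(y)f^{(n)}(y)\,dy. \tag{1.4}$$

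Let $\mathcal G$ be the class of locally bounded Borel functions which coincide with a polynomial on some left half-line and with a possibly different polynomial on some right half-line, but are not almost everywhere equal to a single polynomial. It contains the indicators of nondegenerate bounded intervals and of half-lines, the absolute value, and Huber's score. It also contains $G(y)=h^{-1}K((y-x)/h)$ for every bounded kernel $K$ with compact support and integral one. This choice gives the kernel density estimator

$$\hat f(x)=\frac1{Nh}\sum_{i=1}^NK\left(\frac{X_i-x}{h}\right).$$

We prove that, for non-normal innovations, (1.4) diverges in $L^1$ for every $G\in\mathcal G$. This confirms Honda's doubt. It concerns the method of expansion and does not contradict limit theorems for $\hat f$. A second result needs no time series structure: under an exponential moment condition, orthogonality in the classical characterization of the normal law can be weakened to the basis property.

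We write $\|\cdot\|_p$ for the norm in $L^p$ of the law of $X$. The letters $c$ and $C$ denote positive constants which may change between occurrences and never depend on the degree $n$.

Section 2 contains the theorems and their proofs. Three technical lemmas are proved in Section 3.

## 2. Divergence of the expansion

When $\epsilon_0$ is normal, (1.4) is the Hermite expansion and converges to $G$ in $L^2$. The following theorem deals with all other innovations.

**THEOREM 2.1.** *Assume* (1.1) *and* (1.2), *and suppose that $\epsilon_0$ is not normal. Then for every $G\in\mathcal G$,*

$$\limsup_{n\to\infty}\left\|\frac{c_n}{n!}A_n\right\|_1^{1/n}=\infty. \tag{2.1}$$

*Moreover, no series $\sum_n d_nA_n/n!$ converges to $G$ in $L^2$, whatever its coefficients.*

By (2.1), the series still diverges after its $n$th term is multiplied by $r^n$, for any $r>0$. Hence it is neither Abel nor Cesàro summable in $L^1$. If the innovations have an exponential moment, averaging over the sample does not help either.

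**COROLLARY 2.1.** *Under the assumptions of Theorem* 2.1, *suppose that $Ee^{\delta|\epsilon_0|}<\infty$ for some $\delta>0$. Then for every fixed $N$,* (2.1) *holds with $A_n$ replaced by $N^{-1}\sum_{i=1}^NA_n(X_i)$. In particular, for a bounded kernel with compact support, the Appell expansion of $\hat f(x)$ diverges in mean for all $N$, $h$ and $x$.*

The next theorem gives the order of divergence. It covers standardized uniform, two-point, gamma and Poisson innovations.

**THEOREM 2.2.** *Under the assumptions of Corollary* 2.1, *suppose that $\epsilon_0$ is bounded above or bounded below. Then for every $G\in\mathcal G$ and $p=1,2$,*

$$\limsup_{n\to\infty}\frac{\log\|c_nA_n/n!\|_p}{n\log n}=\frac{1+\theta}{2}.$$

Now let $X$ be any random variable with all moments and infinite support. Every polynomial $Q$ is the finite sum of the terms

$$\Pi_nQ=E\{Q^{(n)}(X)\}\,A_n/n!.$$

Put $\kappa_n=\sup\{\|\Pi_nQ\|_2:\|Q\|_2\le1\}\in[1,\infty]$. If $X$ is normal, then $\kappa_n=1$ for all $n$. If $\{A_n\}$ is a Schauder basis of $L^2$, then $\sup_n\kappa_n<\infty$.

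**THEOREM 2.3.** *Let $X$ have infinite support and satisfy $Ee^{\delta|X|}<\infty$ for some $\delta>0$. If $X$ is not normal, then $\limsup_n\kappa_n^{1/n}=\infty$. Consequently $\{A_n\}$ is a Schauder basis of $L^2$ if and only if $X$ is normal.*

This has consequences for multivariate and for weakly dependent observations.

**COROLLARY 2.2.** (i) *Let $Y$ be a random vector with a density and $Ee^{\delta|Y|}<\infty$ for some $\delta>0$. Let $\mathcal W_n$ be spanned by the coefficients of total degree $n$ in $z$ of $e^{z'y}/Ee^{z'Y}$. The spaces $\mathcal W_n$ form a Schauder decomposition of $L^2$ of the law of $Y$ if and only if $Y$ is Gaussian.*

(ii) *Let $X_i=\rho X_{i-1}+\epsilon_i$ be stationary, where $0<|\rho|<1$ and the i.i.d. innovations satisfy* (1.2), *have an exponential moment and are not normal. The transition operator $T$ on $L^2$ satisfies $TA_n=\rho^nA_n$, but it is not similar to a normal operator. For every $t\ge1$, the terms of the eigenfunction expansion $\sum_n\rho^{nt}\Pi_n$ of $T^t$ are not uniformly bounded in operator norm.*

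Since a reversible chain has a self-adjoint transition operator, part (ii) strengthens, for these processes, the theorem of Weiss (1975) that reversibility forces normality. Spectral expansions of the related Ornstein–Uhlenbeck semigroups are studied by Sarkar (2025).

Finally we consider pointwise convergence. Part (i) below combines Theorem 2.1 with the classical residue argument for Appell series. Part (ii) shows that divergence in mean need not come from pointwise divergence.

**THEOREM 2.4.** *Assume* (1.1) *and* (1.2).

(i) *Suppose that $\epsilon_0$ is not normal and $E\exp(|\epsilon_0|^\gamma)<\infty$ for some $\gamma>1$. If a series $\sum_nd_nA_n(x)/n!$ converges on a real set of positive measure, then it converges locally uniformly on $\mathbb C$ to an entire function of exponential type. For $G\in\mathcal G$, the series* (1.4) *diverges almost everywhere.*

(ii) *Suppose that $\epsilon_0$ is the sum of independent normal and Laplace variables, with characteristic function $e^{-u^2/4}/(1+u^2/4)$. If $G$ is the Fourier transform of a finite complex measure, then* (1.4) *converges to $G$ absolutely and locally uniformly on $\mathbb R$. This applies to every Lipschitz kernel with compact support.*

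*Remark* 2.1. Long-range dependence cannot simply be dropped from (2.1). Take $\theta>1$, uniform innovations, and $L$ so small that $\sum_{j\ge1}a_j<1$. Then $f$ is constant near the origin. A kernel supported there has $c_n=0$ for $n\ge1$, and its expansion converges to a constant.

*Remark* 2.2. Theorem 2.3 is false without a tail condition. Take the lognormal moments $m_k=e^{sk^2/2}$ with $s$ large. The polynomials $e^{-sn^2}x^n$ have Gram matrix $(e^{-s(n-k)^2/2})_{n,k}$, so they form a Riesz basis of their closed span. Since $x^n=\sum_k\binom nk m_kA_{n-k}$, they are obtained from the polynomials $e^{-sn^2}A_n$ by a triangular matrix with unit diagonal. Its off-diagonal entries have sum at most

$$\sum_{n\ge1}\sum_{k=1}^n\binom nk e^{-snk/2}<\frac12.$$

Hence $\{e^{-sn^2}A_n\}$ is also a Riesz basis of this span. The lognormal moment problem is indeterminate. By M. Riesz's theorem (Akhiezer (1965), Chapter 2), it has a discrete solution for which the polynomials are dense in $L^2$. For that law, $\{A_n\}$ is a Schauder basis.

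We prepare for the proofs by stating two classical results. The first is the theorem of Marcinkiewicz (1939): a nondegenerate law with all moments and only finitely many nonzero cumulants is normal. The second follows from Carleman's formula (Boas (1954), Chapter 1) on dropping the nonnegative sum over the zeros. If $F\not\equiv0$ is entire and $|F|\le1$ on $\mathbb R$, then

$$\int_1^{R/2}\frac{-\log|F(x)|}{x^2}\,dx\le C_F\left(1+\frac1R\log^+\max_{|w|\le R}|F(w)|\right),\qquad R\ge2. \tag{2.2}$$

Under (1.1) and (1.2), Lemma 3.1 shows that $f$ is entire, positive on $\mathbb R$, and bounded in horizontal strips. Fix $C_0\ge1$ such that $|f(z)|\le C_0$ for $|\operatorname{Im}z|\le2$. By Lemma 2.2 below, $G_\infty$ is entire for $G\in\mathcal G$. We measure the decay of $f$ and the growth of $G_\infty$ by

$$D(R)=\frac1R\int_R^{2R}\log\frac{C_0}{f(x)}\,dx,\qquad U(R)=\log^+\max_{|w|\le R}|G_\infty(w)|.$$

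If (2.1) fails, the single sequence $\|A_n\|_1$ gives both a lower bound for $D$ and an upper bound for $U$. We show that these bounds are incompatible with (2.2) unless $X$ is normal. The lower bound uses a logarithmic integral in the manner of Szegő and Krein.

**PROOF OF THEOREM 2.1.** Define

$$\Lambda(R)=\sup_{n\ge0}\log\frac{R^n}{\|A_n\|_1}.$$

This function is nonnegative and nondecreasing. By Lemma 2.1 below, for each $\eta\in(0,1)$ we have $\|A_n\|_1\ge c\,n^{(1-\eta)n}$ for all $n\ge1$. Hence

$$\Lambda(R)\le C_\eta+R^{1/(1-\eta)}. \tag{2.3}$$

For every complex $\zeta$, the average of $\log|x-\zeta|$ over an interval of length $R$ is at least $\log(R/(2e))$. Since $A_n$ is monic, Jensen's inequality gives, for $R\ge1$,

$$n\log\frac{R}{2e}+\frac1R\int_R^{2R}\log f\le\frac1R\int_R^{2R}\log(|A_n|f)\le\log\|A_n\|_1.$$

Taking the supremum over $n$, we get

$$D(R)\ge\Lambda(R/8). \tag{2.4}$$

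Suppose that (2.1) fails. Then $|c_n|\,\|A_n\|_1/n!\le C\tau^n$ for some $\tau\ge1$ and all $n$. The Taylor series of $G_\infty$ yields

$$|G_\infty(w)|\le C\sum_n\frac{(\tau|w|)^n}{\|A_n\|_1}\le 2Ce^{\Lambda(2\tau|w|)},$$

so that

$$U(R)\le\Lambda(2\tau R)+C. \tag{2.5}$$

Put $\lambda_k=2^{-k}\Lambda(2^k)$ and $s_l=\sum_{k=0}^l\lambda_k$. Inserting (2.4) and (2.5) into Lemma 2.2, we find a fixed integer $q\ge1$ such that

$$s_l\le C(1+\lambda_{l+q}),\qquad l\ge0. \tag{2.6}$$

If $s_l$ is bounded, then $\lambda_k\to0$. It follows that $\Lambda(R)=o(R)$ and $U(R)=o(R)$, which Lemma 2.2 excludes.

If $s_l\to\infty$, then (2.6) gives $\lambda_{l+q}\ge cs_l$ for all large $l$. Thus $s_{l+q}\ge(1+c)s_l$, and $s_l$ grows at least geometrically. However, (2.3) holds for every $\eta$ and implies $\log s_l=o(l)$. This contradiction proves (2.1).

By Lemma 3.1, the functional $H\mapsto(-1)^n\int Hf^{(n)}$ is continuous on $L^2$. Its value at $A_k/k!$ is $EA_k^{(n)}(X)/k!$, which is one if $k=n$ and zero otherwise. Therefore, if $\sum_kd_kA_k/k!$ converged to $G$ in $L^2$, we would have $d_n=c_n$ for all $n$, contrary to (2.1). □

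In the normal case, $\|A_n\|_2=\sigma^n\sqrt{n!}$ with $\sigma^2=EX^2$. The next lemma shows that any departure from normality at least doubles the exponent of $n!$.

**LEMMA 2.1.** *Assume* (1.1) *and* (1.2), *with $\epsilon_0$ not normal. Then*

$$\liminf_{n\to\infty}\frac{\log\|A_n\|_1}{n\log n}\ge1.$$

**PROOF.** Fix an integer $J\ge2$. Put $\eta=1/J$ and $m=\lfloor(1-\eta)n\rfloor$, and let $n$ be large.

If $E|X|^m>m^{(1-\eta)m}$, Lemma 3.2 gives

$$\|A_n\|_1\ge C^{-n}m^{(1-\eta)m}.$$

Otherwise, write $1/M(z)=\sum_kb_kz^k$. By Lemma 3.3 there is $k\in[(1-\eta)m,m]$ with $|b_k|\ge m^{-\eta m}$. The coefficient of $x^{n-k}$ in $A_n$ is $n!\,b_k/(n-k)!$, whose modulus is at least $k!\,|b_k|$. We use Cauchy's inequality, the polynomial inequality (3.2), and the positivity of $f$ on $[-1,1]$ to obtain

$$\|A_n\|_1\ge C^{-n}\max_{|z|\le1}|A_n(z)|\ge C^{-n}k!\,m^{-\eta m}.$$

Thus the lower limit is at least $(1-\eta)^2-\eta$. Let $J\to\infty$. □

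**LEMMA 2.2.** *Assume* (1.1) *and* (1.2), *and let $G\in\mathcal G$. Then $G_\infty$ is entire of order at most $1/(1-\beta)$, $U(R)$ is not $o(R)$, and*

$$\sum_{k=1}^l2^{-k}D(2^k)\le C\{1+2^{-l}U(2^{l+3})\},\qquad l\ge1. \tag{2.7}$$

**PROOF.** Choose $r$ larger than the degrees of the two polynomials in the definition of $\mathcal G$. The distributional derivative $G^{(r)}$ is nonzero and is supported in an interval $[-b,b]$. Hence

$$g(w):=G_\infty^{(r)}(w)=\langle G^{(r)},f(\cdot-w)\rangle$$

extends to an entire function, and so does $G_\infty$. Since $G^{(r)}$ has finite order, Cauchy's inequalities give

$$|g(w)|\le C\max\{|f(\zeta-w)|:\ |\operatorname{Re}\zeta|\le b+2,\ |\operatorname{Im}\zeta|\le1/2\}. \tag{2.8}$$

The bound on the order follows from (2.8) and (3.1).

On $\mathbb R$, $g$ is a Schwartz function. Its Fourier transform is the product of a nonzero entire function and a characteristic function, so $g\not\equiv0$. Thus $g$ is bounded on $\mathbb R$ and is not constant. An entire function of exponential type zero which is bounded on $\mathbb R$ is constant, by Bernstein's inequality. Therefore $U(R)$ is not $o(R)$.

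In the strip $0<\operatorname{Im}z<2$, the nonpositive subharmonic function $\log(|f|/C_0)$ is at most the Poisson integral of its boundary values. Suppose that $1/2\le\operatorname{Im}z\le3/2$ and $|\operatorname{Re}z-x|\le b+2$. The Poisson kernel at $z$ is then bounded below on $[x,x+1]$, uniformly in the real number $x$. Consequently

$$\log\frac{|f(z)|}{C_0}\le-c\int_x^{x+1}\log\frac{C_0}{f(t)}\,dt.$$

Put $F(w)=c_*g(-w-i)$ with $c_*>0$ small. By (2.8),

$$-\log|F(x)|\ge c\int_x^{x+1}\log\frac{C_0}{f(t)}\,dt\ge0,\qquad x\in\mathbb R.$$

For $R\ge2$, integration over $[R-1,2R]\subset[R/2,2R]$ gives

$$\int_{R/2}^{2R}\frac{-\log|F(x)|}{x^2}\,dx\ge c\,\frac{D(R)}R.$$

Sum over $R=2,4,\ldots,2^l$. Almost every point lies in at most two of the intervals. Now apply (2.2) with radius $2^{l+2}$. By Cauchy's inequality, $\log^+|F|\le U(2^{l+3})+C$ on that disc. This proves (2.7). □

**PROOF OF COROLLARY 2.1.** Let $\omega_n=E|\sum_{i=1}^NA_n(X_i)|$. Subtracting two consecutive moving sums, we have $E|A_n(X_N)-A_n(X_0)|\le2\omega_n$. Hence, if $t$ is a positive multiple of $N$,

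$$E|A_n(X_t)-A_n(X_0)|\le2t\omega_n.$$

Put $V=\sum_{j\ge t}a_j\epsilon_{t-j}$. By (1.3), the conditional expectation of $A_n(X_t)$ given $\{\epsilon_i:i\le0\}$ is $A_n^V(V)$, where $A_n^V$ is the Appell polynomial of $V$. Therefore

$$\|A_n\|_1\le2t\omega_n+E|A_n^V(V)|.$$

For large $n$ we can choose $t\le n^C$ so that $n^2EV^2\to0$. Since $Ee^{w\epsilon_0}=1+O(|w|^2)$ near the origin, $Ee^{zV}\to1$ uniformly for $|z|\le n$. Cauchy's formula on $|z|=n$ then gives $E|A_n^V(V)|\le2\,n!\,n^{-n}\to0$. On the other hand $\|A_n\|_1\to\infty$ by Lemma 2.1. Thus $\omega_n\ge\|A_n\|_1/(4n^C)$ for large $n$, and the result follows from (2.1). □

**PROOF OF THEOREM 2.2.** The variable $X$ has an exponential moment, so $e^{zX}/M(z)$ is an $L^2$-valued analytic function near $z=0$. This gives

$$\|A_n\|_2\le C^nn!. \tag{2.9}$$

Together with Lemma 2.1, we have $\log\|A_n\|_p\sim n\log n$ for $p=1,2$.

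After a reflection we may assume that $\epsilon_0$ is bounded above. Then $\log Ee^{t\epsilon_0}\le C\min(t,t^2)$ for $t\ge0$. For $1/\beta<\gamma<2$, it follows that

$$\log M(t)\le Ct^\gamma\sum_ja_j^\gamma\le Ct^\gamma,\qquad \Pr(X>R)\le\exp(-cR^{\gamma/(\gamma-1)}).$$

By Jensen's inequality, $D(R)\ge-\log\Pr(X>R)$ for $R\ge1$. Keeping only the last term on the left of (2.7), we see that $G_\infty$ has order at least $\gamma/(\gamma-1)$. Let $\gamma\downarrow1/\beta$. By Lemma 2.2, the order is exactly $1/(1-\beta)$.

The formula for the order in terms of the Taylor coefficients now gives

$$\limsup_{n\to\infty}\frac{\log(|c_n|/n!)}{n\log n}=\beta-1.$$

Adding $\log\|A_n\|_p/(n\log n)\to1$ completes the proof. □

The next proof compares a zero-free moment generating function on the real and imaginary axes. Estimates of this kind are familiar from Linnik and Ostrovskii (1977).

**PROOF OF THEOREM 2.3.** We may assume that $EX=0$. Suppose that $\kappa_n\le\tau^n$ for all $n\ge n_0$, and put $\alpha_n=\|A_n\|_2/n!$. For $n\ge n_0$ there is $\Psi_n\in L^2$ such that

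$$EQ^{(n)}(X)=E\{\Psi_n(X)Q(X)\}\quad\text{for all polynomials }Q,\qquad\|\Psi_n\|_2=\kappa_n/\alpha_n.$$

For $|z|<\delta/2$, the Taylor series of $e^{zX}$ converges in $L^2$. Hence $E\{\Psi_n(X)e^{zX}\}=z^nM(z)$. Both sides are analytic in the strip $|\operatorname{Re}z|<\delta/2$, where $M(z)=Ee^{zX}$. Taking $z=iu$, we obtain

$$\alpha_n|u|^n|M(iu)|\le\tau^n,\qquad u\in\mathbb R,\quad n\ge n_0. \tag{2.10}$$

The zeros of $M(iu)$ are isolated, so (2.10) implies $\alpha_n^{1/n}\to0$. Thus, for almost every $x$ under the law of $X$, the series (1.3) converges for all $z$. Fixing one such $x$, we see that $1/M$ extends from a neighbourhood of the origin to an entire function $B$. Moreover $B(z)e^{zX}\in L^2$ for all $z$.

The zeros of $B$ are isolated, and so $Ee^{tX}<\infty$ for every real $t$. Hence $M$ is entire and $BM=1$. We can therefore write $M=e^\psi$, where $\psi$ is entire and $\psi(0)=0$.

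Put $H(r)=\max\{\psi(r),\psi(-r)\}$. By convexity, $H(r)\ge cr$ for $r\ge1$, and

$$\operatorname{Re}\psi(z)\le\psi(\operatorname{Re}z)\le H(r),\qquad|\operatorname{Re}z|\le r. \tag{2.11}$$

The function $H(r)-\operatorname{Re}\psi(rz)$ is nonnegative and harmonic in the fixed strip $|\operatorname{Re}z|<1$, and equals $H(r)$ at the origin. Harnack's inequality between $0$ and $2\tau i$ gives

$$|M(2\tau ri)|\ge e^{-CH(r)},$$

with $C$ independent of $r$. Apply (2.10) with $u=2\tau r$. For $r\ge1$ and $t=\pm r$, we get

$$\exp\{\psi(2t)/2-\psi(t)\}=\frac{\|e^{tX}\|_2}{M(t)}\le\sum_n\alpha_nr^n\le Cr^{n_0}+2e^{CH(r)}.$$

It follows that $H(2r)\le CH(r)$ for $r\ge1$. Thus $H$ has polynomial growth. By (2.11) and the Borel–Carathéodory inequality, $\psi$ is a polynomial. Marcinkiewicz's theorem shows that $X$ is normal.

The assertion on bases follows, because the coordinate projections of a Schauder basis are uniformly bounded and the Hermite polynomials form an orthogonal basis. □

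**PROOF OF COROLLARY 2.2.** (i) The Gaussian case is the Hermite decomposition. Conversely, the projections of a Schauder decomposition are uniformly bounded. For $v\ne0$, the $n$th Appell polynomial of $v'Y$, evaluated at $v'y$, belongs to $\mathcal W_n$. Hence $\sup_n\kappa_n<\infty$ for $v'Y$. By Theorem 2.3 every $v'Y$ is normal.

(ii) The stationary law has infinite support and an exponential moment, and it is not normal. The identity $M(z)=M(\rho z)Ee^{z\epsilon_0}$ and (1.3) give $TA_n=\rho^nA_n$. If $STS^{-1}$ were normal for a bounded invertible $S$, its eigenvectors $SA_n$ would be orthogonal. This would give $\kappa_n\le\|S\|\|S^{-1}\|$, contrary to Theorem 2.3. The same theorem shows that $\sup_n|\rho|^{nt}\kappa_n=\infty$. □

**PROOF OF THEOREM 2.4.** (i) The function $Ee^{z\epsilon_0}$ is entire of finite order. By the theorems of Hadamard and Marcinkiewicz it has a zero. So does the entire function $M(z)=\prod_jEe^{a_jz\epsilon_0}$.

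Let $r_0$ be the least modulus of a zero of $M$, and choose $r_1>r_0$ so that there are no zeros in $r_0<|z|\le r_1$. The residue theorem gives

$$A_n(x)/n!=e_n(x)+O(r_1^{-n}e^{r_1|x|}),\qquad x\in\mathbb C.$$

Here $e_n$ lies in the finite-dimensional space spanned by the functions $x^ke^{\zeta x}$, where $\zeta$ is a zero of modulus $r_0$ and $k$ is less than its multiplicity $l_\zeta$. The coefficient of $x^{l_\zeta-1}e^{\zeta x}$ in $e_n$ is a nonzero constant times $\zeta^{-n}$. Thus $e_n$ has norm at least $cr_0^{-n}$ in any fixed norm on this space.

By Egorov's theorem, the given series converges uniformly on a bounded set $I$ of positive measure. The supremum over $I$ is a norm on the space, so $d_n=O(r_0^n)$. The series of remainders therefore converges locally uniformly on $\mathbb C$, with sum $O(e^{r_1|x|})$. Hence $\sum_nd_ne_n$ converges uniformly on $I$, and therefore in the finite-dimensional space. This proves the first assertion.

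If (1.4) converged on a set of positive measure for some $G\in\mathcal G$, we would have $c_n=O(r_0^n)$. The bound (2.9) uses only an exponential moment, and together they contradict (2.1).

(ii) Put $s^2=\frac12\sum_ja_j^2$ and $W(u)=\prod_j(1+a_j^2u^2/4)$. The characteristic function of $X$ is $\varphi(u)=e^{-s^2u^2/2}/W(u)$. The right side of (1.3) is the entire function $e^{zx-s^2z^2/2}W(iz)$. Such products also underlie the inversion formulas of Hirschman and Widder (1955).

Let $H_k$ be the monic Hermite polynomials for $N(0,1)$. On bounded real sets, $|H_k|\le C(k+1)^{-1/4}\sqrt{k!}$ (Szegő (1975), Section 8.22). By Stirling's formula, this gives $|H_k|/k!\le C2^{-k/2}/\Gamma(k/2+1)$. Since $W$ has nonnegative Taylor coefficients,

$$\sum_n|u|^n\max_{-R\le x\le R}\frac{|A_n(x)|}{n!}\le C_RW(u)\sum_k\frac{(s|u|/\sqrt2)^k}{\Gamma(k/2+1)}\le\frac{2C_R}{\varphi(u)}. \tag{2.12}$$

We used $\sum_kv^k/\Gamma(k/2+1)=e^{v^2}(1+\operatorname{erf}v)$.

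If $G(x)=\int e^{iux}\nu(du)$, then $c_n=\int(iu)^n\varphi(u)\nu(du)$. By (2.12), the expansion converges absolutely and locally uniformly. Fubini's theorem and (1.3) identify its sum as $\int e^{iux}\nu(du)=G(x)$. Finally, a Lipschitz function with compact support has a square integrable derivative, and hence an integrable Fourier transform. □

## 3. Technical lemmas

The first lemma gives the regularity of $f$. The other two treat the cases of large and small moments in Lemma 2.1. Both cases may occur infinitely often for one law, since we assume no regularity of the tails.

In Lemmas 3.1 and 3.2 we assume (1.1) and (1.2). For a set $I$ of nonnegative integers, write $S_I=\sum_{j\in I}a_j\epsilon_{-j}$.

**LEMMA 3.1.** *If $I$ is an infinite arithmetic progression, then $S_I$ has a density $f_I$ which is positive on $\mathbb R$, belongs to the Schwartz class, and extends to an entire function. For every $p>1/(1-\beta)$,*

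$$|f_I(x+iy)|\le C\exp(C|y|^p). \tag{3.1}$$

*In particular this holds for $f$. Moreover, $\int(f^{(n)})^2/f<\infty$ for every $n$.*

**PROOF.** Near the origin, $|Ee^{iv\epsilon_0}|\le e^{-v^2/4}$. Fix a small $\eta>0$ and take $k=\lceil|u|^{1/\beta+\eta}\rceil$. As $|u|\to\infty$, we have $\max_{k\le j\le2k}a_j|u|\to0$ and

$$\sum_{j\in I\cap[k,2k]}a_j^2u^2=|u|^{1/\beta-\eta\theta+o(1)}.$$

Thus the characteristic function of $S_I$ is $O(\exp(-|u|^\gamma))$ for every $\gamma\in(1,1/\beta)$. Fourier inversion gives an entire density satisfying (3.1).

All moments of $S_I$ are finite, so all derivatives of its characteristic function are bounded. The Landau–Kolmogorov inequalities on half-lines show that they decrease faster than every power. Hence $f_I$ is a Schwartz function.

Splitting $I$ into two progressions represents $f_I$ as a convolution of two real analytic densities. Each is positive almost everywhere, so $f_I>0$ everywhere.

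Put $v(x)=\max_{|t|\le1}\{f_I(x+t)+|f_I''(x+t)|\}$, which is integrable. For $|t|\le1$,

$$0\le f_I(x+t)\le f_I(x)+tf_I'(x)+t^2v(x)/2.$$

Taking $t=\pm\{f_I(x)/v(x)\}^{1/2}$ gives $(f_I')^2/f_I\le9v/4$. Thus $f_I$ has finite Fisher information.

Let $I_1,\ldots,I_n$ be the residue classes modulo $n$. Then $f^{(n)}=f_{I_1}'*\cdots*f_{I_n}'$, and so

$$\frac{f^{(n)}(X)}{f(X)}=E\left\{\prod_{k=1}^n\frac{f_{I_k}'(S_{I_k})}{f_{I_k}(S_{I_k})}\,\middle|\,X\right\}.$$

The factors are independent and square integrable. This proves the last assertion. □

We shall use the elementary inequality

$$\max_{|z|\le1}|Q(z)|\le C^n\int_{-1}^1|Q(t)|\,dt \tag{3.2}$$

for polynomials of degree $n\ge1$. To verify it, expand $Q$ in Legendre polynomials. The $k$th coefficient is at most $(k+1/2)\int_{-1}^1|Q|$ in modulus, and the $k$th Legendre polynomial is bounded by $3^k$ on the unit disc.

**LEMMA 3.2.** *Fix an integer $J\ge2$. There is a constant $C$ such that, whenever $m=\lfloor(1-1/J)n\rfloor\ge2$, every monic polynomial $Q$ of degree $n$ satisfies*

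$$E|X|^m\le C^nE|Q(X)|.$$

**PROOF.** Let $\zeta_1,\ldots,\zeta_n$ be the zeros of $Q$, and put

$$\Delta(y)=\prod_{k=1}^n\max(1,|y-\zeta_k|).$$

By Jensen's formula and (3.2), $\Delta(y)\le C^n\int_{-1}^1|Q(y+t)|\,dt$.

Suppose that all elements of $I$ have the same parity. Then $X-S_I$ is independent of $S_I$. It is the sum of two independent variables: the full sum over the other parity, and a centred variable of variance at most $\sigma^2=\sum_ja_j^2$. The first has a positive continuous density. The second lies in $[-2\sigma,2\sigma]$ with probability at least $3/4$. Hence the density of $X-S_I$ is bounded below on $[-1,1]$, uniformly in $I$, and

$$E\Delta(S_I)\le C^nE|Q(X)|. \tag{3.3}$$

This also holds for a random set $I$ of indices of one parity which is independent of the innovations.

Next suppose that $y_1,\ldots,y_J$ have mutual distances at least $2d$. The open discs of radius $d$ about them are disjoint, so one contains at most $n/J$ zeros of $Q$. At least $m$ zeros lie outside that disc. Therefore

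$$\sum_{i=1}^J\Delta(y_i)\ge d^m. \tag{3.4}$$

Choose even indices $j_1,\ldots,j_J$ with distinct coefficients. Apply (3.4) to $y_i=a_{j_i}\epsilon_0$, and (3.3) to each singleton $\{j_i\}$. We obtain

$$E|\epsilon_0|^m\le C^nE|Q(X)|. \tag{3.5}$$

To pass from $\epsilon_0$ to $X$, let $I$ be the set of all even indices or of all odd indices. Put

$$Y=S_I,\qquad\Sigma^2=\sum_{j\in I}a_j^2\epsilon_{-j}^2.$$

Minkowski's inequality gives $E\Sigma^m\le\sigma^mE|\epsilon_0|^m$. Let $\xi_j$ be independent uniform variables on $[0,1]$, independent of the innovations, and define

$$Z_i=\sum_{j\in I}a_j\epsilon_{-j}\mathbf 1(\xi_j\le i/J),\qquad1\le i\le J.$$

Given the innovations, $Z_i-iY/J$ has mean zero and variance at most $\Sigma^2/4$. On the event $Y^2>8J^3\Sigma^2$, Chebyshev's inequality shows that

$$\max_{1\le i\le J}|Z_i-iY/J|\le\frac{|Y|}{4J}$$

with conditional probability at least $1/2$. When this occurs, (3.4) applies to the $Z_i$ with $d=|Y|/(4J)$. Consequently

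$$E|Y|^m\le(8J^3)^{m/2}E\Sigma^m+2(4J)^m\sum_{i=1}^JE\Delta(Z_i)\le C^nE|Q(X)|,$$

by (3.3) and (3.5). Since $X$ is the sum of the two variables $Y$, the lemma follows. □

The last lemma holds for a general law. When the moments up to order $m$ are small, it rules out a long run of very small coefficients of $1/M$ ending at $m$. The series $M$ need not converge.

**LEMMA 3.3.** *Let $X$ be nondegenerate and non-normal, with all moments finite, and write $1/M(z)=\sum_kb_kz^k$. Fix $\eta\in(0,1)$. For all sufficiently large $m$ such that $E|X|^m\le m^{(1-\eta)m}$, we have*

$$\max_{(1-\eta)m\le k\le m}|b_k|\ge m^{-\eta m}.$$

**PROOF.** Put

$$F(z)=\sum_{k=0}^m\frac{EX^k}{k!}z^k,\qquad R=m^{\eta/2},\qquad T=m^{1-\eta/2}.$$

By Lyapunov's inequality,

$$|F(z)-1|\le\exp(m^{1-\eta}|z|)-1. \tag{3.6}$$

Thus $|F(z)|\le e^{T|z|/R}$, and for large $m$ all zeros of $F$ have modulus at least $1/m$.

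We first show that $F$ has a zero in $|z|\le R$. By Marcinkiewicz's theorem, we can fix $k>2/\eta$ such that the $k$th cumulant $\chi_k$ of $X$ is nonzero. If there were no such zero, $\log F$ would be analytic on the disc, with $\log F(0)=0$ and real part at most $T$. For $m\ge k$, its $k$th Taylor coefficient is $\chi_k/k!$. Carathéodory's coefficient inequality would give

$$|\chi_k|/k!\le2TR^{-k}\le2m^{1-\eta k/2},$$

which is false for large $m$.

Let $z_1,\ldots,z_q$ be the zeros of $F$ in $|z|\le4R$, with multiplicities, numbered so that $|z_1|\le R$. Jensen's formula on $|z|=8R$ gives $q\le8T/\log2\le12T$. Write

$$F(z)=H(z)\prod_{i=1}^q(1-z/z_i).$$

On $|z|=8R$ every factor of the product has modulus at least one. Hence $|H|\le e^{8T}$ on $|z|\le8R$. Also $H(0)=1$, and $H$ has no zero in $|z|\le4R$. Harnack's inequality for $8T-\log|H|$ therefore gives $|H|\ge e^{-16T}$ on $|z|\le2R$.

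Let $v$ be the coefficient of $z^m$ in

$$\frac{\prod_{i=2}^q(1-z/z_i)}{F(z)}=\frac1{(1-z/z_1)H(z)}. \tag{3.7}$$

The right side has just one pole in $|z|\le2R$, and it is simple. Thus

$$v=\frac{z_1^{-m}}{H(z_1)}+\frac1{2\pi i}\int_{|z|=2R}\frac{dz}{z^{m+1}(1-z/z_1)H(z)}.$$

Since $T=o(m)$, for large $m$ we have

$$|v|\ge R^{-m}e^{-8T}-(2R)^{-m}e^{16T}\ge\tfrac12R^{-m}e^{-8T}. \tag{3.8}$$

On the left side of (3.7), the coefficients of $1/F$ up to order $m$ are the $b_k$. The numerator has degree less than $q$, and the moduli of its coefficients sum to at most $(1+m)^q$. Therefore

$$|v|\le(1+m)^{12T}\max_{m-12T\le k\le m}|b_k|. \tag{3.9}$$

Now $R^{-m}=m^{-\eta m/2}$ and $T\log m=o(m)$. The lemma follows from (3.8) and (3.9). □
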